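# The MAP criterion for sequence pattern models selects unboundedly many motifs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximal a posteriori (MAP) criterion as an estimator of the number of motifs, when the stochastic dictionary model is true and the score is maximized over alignments and motif widths. Suppose that every letter is a word of positive probability and that the sequence is not i.i.d. We prove that each additional motif then raises the log score by an amount linear in the sequence length $n$. The selected number of motifs therefore tends to infinity almost surely, for all fixed Dirichlet hyper-parameters and with any penalty up to BIC order. If, moreover, a widest true motif has no zero entry, the selected number is $O(n/\log n)$ and exceeds $n/(\log n)^C$ infinitely often. These conditions hold for almost every dictionary with at least one motif. The proofs rest on a rigidity property of finite uniquely decipherable codes.

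## 1. Introduction: how many motifs does a sequence contain?

A motif discovery algorithm can always report another pattern, so it needs a rule for stopping. In the stochastic dictionary model of Gupta and Liu [10], the Bayes factor provides such a rule, but it is a sum over all alignments of the sequence. Gupta [9] proposed keeping only the largest term, the MAP score, and asked when this gives the right model size in the limit. She analysed the score at the true alignment, obtaining conditions under which a true exact motif raises it and a motif with no sites lowers it. The criterion itself uses the best alignment, in which a false motif may be given sites. Whether it stops at the true size was left open.

We show that, with unrestricted widths and all letters in the true dictionary, it does not stop at any finite size unless the sequence is i.i.d. For almost every dictionary with a single motif, the selected number of motifs is infinitely often close to linear in the length of the data.

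Maximizing over latent variables is known to bias parameter estimates in mixtures (Bryant and Williamson [5]) and hidden Markov models (Lember and Koloydenko [11]). The MAP score is an integrated completed likelihood in the sense of Biernacki et al. [3]. For Gaussian mixtures, Baudry [1] showed that such criteria target a contrast whose optimum need not have the true number of components. In word segmentation, scores of this type (Brent [4]) tend to join words together, which Goldwater et al. [7] attribute to dependence between words. Here the true words are independent, so misspecification plays no part.

It is also known that large dictionaries can approach the entropy rate of a source; see Rajaraman et al. [14] for Markov sources. Our main task is the converse. Although a finite dictionary generates the data, we must show that no finite dictionary attains the entropy rate when it is credited with only one alignment.

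### 1.1. The stochastic dictionary model

Let $\mathcal X$ be an alphabet of $d\ge2$ letters. A *dictionary* $Q$ consists of the letters and $K\ge0$ motifs, with usage probabilities $\rho$ on these $d+K$ labels. Motif $k$ has width $w_k\ge2$ and columns $\theta_{k1},\dots,\theta_{kw_k}$, each a distribution on $\mathcal X$. A *labelled word* is either a letter $a$, of weight $\rho_a$, or a pair $(k,u)$ with $|u|=w_k$, of weight $\rho_k\prod_j\theta_{kj}(u_j)$. The *model* of $Q$ is $\mathcal M=(w_1,\dots,w_K)$, and $\mathcal M_0$ is the model without motifs.

The data come from a fixed dictionary with model $\mathcal M^*$ and greatest word length $w$. Let $P(u)$ be the total weight of its labelled words that spell $u$. Concatenating independent words gives a stationary sequence $X$. We write $\mu(x)=\Pr(X_1\cdots X_{|x|}=x)$ and observe $S_n=X_1\cdots X_n$. Almost sure statements about $X$ also hold for a sequence started at a word boundary, since that event has positive probability.

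Let $h$ be the entropy rate of $X$, let $\mu_1$ be the law of $X_1$, and let $H_0$ be its entropy. Logarithms are natural. We assume (A1) throughout, and the other two conditions where stated.

* **(A1)** All usage probabilities of the true dictionary are positive.
* **(A2)** $X$ is not i.i.d.; equivalently, $h<H_0$.
* **(A3)** $P(u)>0$ for all $u$ of length $w$. This holds if some widest motif has no zero entry.

Positive constants $c,C$ may depend on the true dictionary and the criterion, and may change from line to line.

## 2. Selection of the model size by the MAP score

### 2.1. The criterion

Give $\rho$ a Dirichlet prior with pseudo-counts in a fixed interval $[1/B,B]$. Independently, give every motif column the same fixed prior, either a Dirichlet or a finite mixture of Dirichlets. An *alignment* $A$ is a decomposition of $S_n$ into labelled words. Let $p(S_n,A\mid\mathcal M)$ be the prior expectation of the product of their weights. We allow any penalty satisfying

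$$0\le \mathrm{pen}_n(\mathcal M)\le B\Big(1+\sum_k w_k\Big)\log n. \tag{2.1}$$

This includes no penalty, the AIC and BIC penalties, and geometric priors on the number and widths of motifs.

**Definition 1.** Let $\mathcal L_n(K)$ be the minimum of $-\log p(S_n,A\mid\mathcal M)+\mathrm{pen}_n(\mathcal M)$ over models with at most $K$ motifs and alignments that use every motif of the model. Put

$$\mathrm{logMAP}_n(K)=\mathcal L_n(0)-\mathcal L_n(K).$$

Let $\hat K_n$ be the number of motifs in any minimizer when $K$ is unrestricted.

Without a penalty, this is the score of [9] maximized over alignments and widths.

### 2.2. Asymptotic results for the selected size

**Theorem 2.1.** *Assume (A1) and (A2). There are constants*

$$H_0>H_1>H_2>\cdots,\qquad \lim_{K\to\infty}H_K=h,$$

*which do not depend on the priors or the penalty, such that almost surely*

$$n^{-1}\,\mathrm{logMAP}_n(K)\longrightarrow H_0-H_K\quad\text{for every }K.$$

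*In particular, $\hat K_n\to\infty$ almost surely.*

**Theorem 2.2.** *Assume (A1)–(A3). There are constants $a,c,C>0$ such that*

$$c(\log K)^{-a}\le H_K-h\le C(\log K)^{-1}\qquad(K\ge2).$$

*Almost surely,*

$$\exp\{(\log n)^c\}\le\hat K_n\le Cn/\log n\quad\text{for all large }n,$$

*and $\hat K_n\ge n/(\log n)^C$ for infinitely many $n$. Thus $\limsup_n \log\hat K_n/\log n=1$.*

The hypotheses are easy to check.

**Proposition 2.3.** *Condition (A2) holds if there is a unique widest motif and none of its columns equals $\mu_1$. In every model with at least one motif, (A1)–(A3) hold for Lebesgue almost every dictionary.*

**Case 1: One exact motif.** The columns are point masses, whereas $\mu_1$ has full support. Theorem 2.1 therefore applies to every exact motif, at every frequency allowed by (A1).

**Case 2: Motifs drawn from the prior.** If a dictionary with at least one motif is drawn from the prior used in the score, both theorems apply with probability one.

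### 2.3. The cost of a single alignment

Both theorems come from an inequality for arbitrary ways of cutting the sequence into words. The cuts may be random and may depend on the entire past and future.

**Definition 2.** A *segmentation* with constant $D\ge2$ is a stationary sequence $(U_i)_{i\in\mathbb Z}$, with values in a finite set of nonempty strings, such that for every string $z$,

$$\Pr(U_1U_2\cdots\text{ begins with }z)\le D\mu(z),\qquad \Pr(\cdots U_{-1}U_0\text{ ends with }z)\le D\mu(z).$$

Its mean length is $\ell=E|U_1|$, and its *excess* is $\varepsilon=H(U_1)-h\ell$.

The excess is the loss per word incurred by coding the words independently.

**Theorem 2.4.** *(i) Under (A1) and (A2), every segmentation has $\varepsilon>0$.*

*(ii) Under (A1)–(A3), $\varepsilon\ge D^{-C}$, where $C$ does not depend on the segmentation.*

For (i), zero excess would force the words to be independent and to form a complete, uniquely decipherable code. We show that a source satisfying (A1) has such a representation only if it is i.i.d. All proofs are in the Appendices.

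## 3. Sensitivity to the prior, the penalty and the widths

By Theorem 2.1, no fixed choice of pseudo-counts removes the divergence, and neither does a mixture prior on the columns. A generous limit on the widths, or a heavier penalty on $K$, does not give consistency either.

**Corollary 3.1.** *(i) Assume (A1) and (A2). For every $K$ there is $W_0$ such that, if fitted widths are limited to a fixed $W\ge W_0$, then almost surely more than $K$ motifs are selected for all large $n$.*

*(ii) Let $\tilde K_n$ maximize $\mathrm{logMAP}_n(K)-b_n(K)$, where $b_n$ is any deterministic function. Suppose that $\Pr(\tilde K_n=1)\to1$ for some dictionary satisfying (A1) and (A2). Then, for every two-motif dictionary of given widths whose motif usage probabilities are small enough, almost surely $\tilde K_n\ne2$ for all large $n$.*

For comparison, we record two consequences of standard likelihood ratio arguments. Let $\pi$ be a prior that gives positive mass to every model, and put $p(S_n\mid\mathcal M)=\sum_Ap(S_n,A\mid\mathcal M)$.

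**Proposition 3.2.** *(i) Take $\mathrm{pen}_n=-\log\pi$. For i.i.d. data with Lebesgue almost any letter distribution, $\hat K_n=0$ eventually, almost surely.*

*(ii) Under (A1), almost surely, $\sum_{\mathcal M}\pi(\mathcal M)p(S_n\mid\mathcal M)\le n^Cp(S_n\mid\mathcal M^*)$ for large $n$, and*

$$n^{-1}\log\{p(S_n\mid\mathcal M^*)/p(S_n\mid\mathcal M_0)\}\to H_0-h.$$

Thus false motifs give no linear gain once alignments are summed. Under (A2), the MAP score with any fixed number of motifs is exponentially smaller than the Bayes factor of the true model.

## 4. Discussion and conclusions

The MAP criterion can behave correctly on i.i.d. control sequences and still overfit without bound when one motif is present. A single alignment always loses a positive amount per letter, and one more motif can always recover part of that loss.

Our results concern the global maximizer. The additional motifs may be much wider than the true ones, and we do not estimate the sequence length at which they first appear. The nearly linear lower bound is proved only for infinitely many $n$. Whether $\log\hat K_n/\log n$ converges to one under (A1)–(A3) remains open.

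## Appendix A: Preliminary estimates

### A.1. Regularity of the source

Let $Z(x)$ be the sum of $\prod_iP(u_i)$ over all factorizations $x=u_1\cdots u_r$. Let $\mu^\bullet(x)$ be the probability that $X_1\cdots X_{|x|}=x$ and a true word ends at position $|x|$. Put

$$F(x)=\log\mu(x),\qquad J(x,y)=F(xy)-F(x)-F(y).$$

**Lemma A.1.** *We have $cZ\le\mu^\bullet\le\mu\le CZ$ and $|J|\le C$. There is $\tau<1$ such that $J(x,y)$ changes by at most $C\tau^m$ if $x$ is replaced by a string with the same last $m$ letters, or $y$ by one with the same first $m$ letters.*

*Proof.* Requiring a boundary at position $0$ gives $\mu^\bullet\ge cZ$. A word that crosses a prescribed position can be respelled in single letters. By (A1), this loses at most a bounded factor in weight, and the operation is boundedly many-to-one. Hence $\mu\le CZ$ and $Z(x)Z(y)\le Z(xy)\le CZ(x)Z(y)$, so $J$ is bounded.

Fix strings $x,x'$ and letters $t_1,t_2,\dots$, and put

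$$r_i=\mu^\bullet(xt_1\cdots t_i)/\mu^\bullet(x't_1\cdots t_i).$$

These ratios are within a constant factor of each other. For $i\ge w$, conditioning on the last word expresses $r_i$ as a convex combination of $r_{i-1},\dots,r_{i-w}$, with weight at least $c$ on $r_{i-1}$. The intervals spanned by $w$ consecutive ratios are therefore nested, and they shrink by a factor $1-c^w$ every $w$ steps.

Conditioning on the last boundary shows that $\mu(xt_1\cdots t_i)/\mu(x't_1\cdots t_i)$ is a convex combination of $r_i,\dots,r_{i-w+1}$. Comparing $i=m$ with $i=m+|y|$ proves the claim for the first argument of $J$. Reversing all words proves it for the second. ∎

Thus $J(x,y)$ extends continuously to left-infinite *pasts* $x$ and right-infinite *futures* $y$. The function $e^{J(x,\cdot)}$ is the density, with respect to $\mu$, of the conditional law $\mu(\cdot\mid x)$. Define

$$\Delta(x,x';y,y')=J(x,y)+J(x',y')-J(x,y')-J(x',y).$$

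The current labelled word and the position within it form an irreducible aperiodic finite Markov chain. We may therefore use the bounded differences inequality of Paulin [12, Corollaries 2.11 and 2.17]: if changing the $i$th letter changes $f$ by at most $c_i$, then

$$\Pr(|f(S_n)-Ef(S_n)|\ge t)\le2\exp\Big(-ct^2\Big/\sum_ic_i^2\Big). \tag{A.1}$$

### A.2. A uniform law for the score

For a dictionary $Q$, let $V_Q(x)$ be minus the logarithm of the largest weight of an alignment of $x$. If $Q$ has positive letter probabilities, $V_Q$ is finite and subadditive. By the subadditive ergodic theorem, $V_Q(S_n)/n$ then converges almost surely and in mean to a constant $v(Q)$. Since $\sum_{|x|=n}e^{-V_Q(x)}\le1$, we have $v(Q)\ge h$.

Let $H_{K,W}$ be the infimum of $v(Q)$ over such dictionaries with at most $K$ motifs of width at most $W$. Let $H_K=\inf_WH_{K,W}$. For $K=0$ this agrees with the earlier definition.

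**Lemma A.2.** *Almost surely, for all large $n$, all $0\le K\le n$ and all $4\le W\le n$,*

$$\Big|\frac{\mathcal L_n(K)}n-H_{K,W}\Big|\le C(\log n)^{3/2}\Big\{W^{-1/2}+W^{3/2}\Big(\frac{K+1}{n}\Big)^{1/2}\Big\}. \tag{A.2}$$

*If fitted widths are limited to $W$, the term $W^{-1/2}$ can be omitted.*

*Proof. A finite grid.* Let $\mathcal G$ consist of the dictionaries with at most $K$ motifs, of width at most $W$, whose probabilities are all positive multiples of $n^{-3}$. Then $\log|\mathcal G|\le C(K+1)W\log n$.

Any dictionary $Q$ of this size can be rounded to some $Q'\in\mathcal G$ so that no probability falls below $1-1/n$ times its value. The weight of an alignment of $x$ has at most $2|x|$ factors, so $V_{Q'}(x)\le V_Q(x)+4|x|/n$.

For $Q\in\mathcal G$, respelling one word in letters costs at most $3W\log n$. This bounds both the effect of changing one letter and $V_Q(x)+V_Q(y)-V_Q(xy)$. In particular, $|EV_Q(S_n)-nv(Q)|\le3W\log n$. By (A.1), a union bound and the Borel–Cantelli lemma, eventually, for all $K,W$,

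$$\max_{Q\in\mathcal G}|V_Q(S_n)-nv(Q)|\le C\sqrt{n(K+1)}\,(W\log n)^{3/2}. \tag{A.3}$$

*Upper bound.* For a probability vector $p$ with $r\le n^2$ entries, our priors give mass at least $e^{-Cr\log n}$ to $\{p':p'\ge(1-1/n)p\}$. To see this, integrate the Dirichlet density over $\{p'\ge(1-1/n)p+1/(2rn)\}$.

Now take a $Q\in\mathcal G$ minimizing $v$, take its best alignment, and discard unused motifs. With (2.1), we obtain $\mathcal L_n(K)\le V_Q(S_n)+C(K+1)W\log n$. Apply (A.3).

*Lower bound.* An integrated likelihood is at most the maximized likelihood. Rounding and (A.3) therefore give the bound when the optimal model has no width above $W$. It remains to remove wider motifs.

Fix $N$ disjoint sites of width $m>W$. Let $f$ be minus the logarithm of the integrated probability of their $m$ columns. The letters in one column are at least $m$ positions apart, so by geometric mixing their joint entropy is at least $N(H_0-Ce^{-cm})$. Hence $Ef\ge NmH_0-CN$.

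Changing one of the $Nm$ letters changes $f$ by at most $C\log n$. For each $N$ there are at most $n^{N+1}$ choices of width and sites. So (A.1) gives, eventually and for all choices,

$$f\ge NmH_0-CN\sqrt m\,(\log n)^{3/2}.$$

Similarly, $-\sum_i\log\mu_1(X_i)\le mH_0+C\sqrt{m\log n}$ on every interval of length $m$ in $[1,n]$.

Take the maximum likelihood parameters for the optimal alignment. Delete all motifs wider than $W$, and multiply the remaining usage probabilities by $1-1/n$. Add one motif of width $\lfloor\sqrt W\rfloor$ with all columns $\mu_1$. Share the free mass equally among this motif and the letters.

The resulting dictionary $Q$ has at most $K$ motifs. Each deleted site of width $m$ can be respelled with at most $3m/\sqrt W$ words, each with label cost at most $C\log n$. Therefore

$$V_Q(S_n)\le\mathcal L_n(K)+Cn(\log n)^{3/2}W^{-1/2}.$$

Round $Q$ and apply (A.3). ∎

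### A.3. Dictionaries and segmentations

A *labelled segmentation* is a stationary sequence of labelled words of one model whose strings form a segmentation. Let $\pi_k$ be the probability of label $k$, counting letters as labels of width one. Its *cost* $\Gamma$ is defined by

$$\ell\,\Gamma=H(\text{label})+\sum_k\pi_k\sum_{j\le w_k}H(j\text{th letter}\mid\text{label }k).$$

This is the least expected value of minus the log weight of a word, over dictionaries in the model. In particular, $\ell\Gamma\ge H(U_1)$, so $\Gamma-h\ge\varepsilon/\ell$.

**Lemma A.3.**

*(a) If $Q$ has positive letter probabilities, its model has a labelled segmentation with $D=2\ell$ and $\Gamma\le v(Q)$.*

*(b) For every segmentation, and every $Q$ with at most $K$ motifs of width at most $W$, we have $H_{K,W}\le EV_Q(U_1)/\ell$.*

*(c) In a labelled segmentation, the column entropies of label $k$ sum to at least $w_kH_0-C\sqrt{w_k\log(2D/\pi_k)}$.*

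*Proof.* (a) Fix a realization along which all string frequencies converge to $\mu$ and $V_Q(S_n)/n\to v(Q)$. View the best alignment from a uniformly chosen word, and take a subsequential weak limit. The limit is stationary, and the number of words is asymptotic to $n/\ell$. The number of cuts followed, or preceded, by $z$ is at most the number of occurrences of $z$. This gives the inequalities of Definition 2.

(b) By a small perturbation we may assume that the letter probabilities are positive. The law of $U_1U_2\cdots$ is dominated by $D\mu$, so $V_Q(U_1\cdots U_r)/|U_1\cdots U_r|\to v(Q)$ almost surely. Bounded convergence and subadditivity give $\ell v(Q)\le EV_Q(U_1)$.

(c) Given label $k$, the word has law at most $(D/\pi_k)\mu$. Let $\theta_j$ be its marginals. Apply (A.1) to the number of positions $j$ whose letter lies in $\{a:\theta_j(a)>\mu_1(a)\}$, and integrate the tail. This gives

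$$\sum_j\|\theta_j-\mu_1\|_{\rm TV}\le C\sqrt{w_k\log(2D/\pi_k)}.$$

Finally, $H(\theta)\ge H_0-C\|\theta-\mu_1\|_{\rm TV}$, because $\mu_1$ has full support. ∎

Applying (b) to consecutive blocks of length $b\ge2$, and using $|J|\le C$, we obtain

$$H_{d^b,b}\le H(X_1\cdots X_b)/b\le h+C/b. \tag{A.4}$$

## Appendix B: Proof of Theorem 2.4(i)

### B.1. Zero excess produces a code

Let $q$ be the law of $U_1$, and $\nu_k$ the law of $(U_1,\dots,U_k)$. Put $a_k=-EF(U_1\cdots U_k)$. Domination and the Shannon–McMillan–Breiman theorem give $a_k/k\to h\ell$. Since $|a_{j+k}-a_j-a_k|\le C$, it follows that

$$|a_k-kh\ell|\le C. \tag{B.1}$$

We have $\nu_k(u_1,\dots,u_k)\le D\mu(u_1\cdots u_k)$, so $H(\nu_k)\ge a_k-\log D$. By subadditivity, $H(\nu_k)/k\ge\lim_jH(\nu_j)/j\ge h\ell$. Hence

$$0\le\mathrm{KL}(\nu_k\,\|\,q^{\otimes k})\le k\varepsilon. \tag{B.2}$$

Define $G(u_1,\dots,u_k)=\sum_i\log q(u_i)-F(u_1\cdots u_k)$. Then $G\le\log D+\log(q^{\otimes k}/\nu_k)$, so $EG^+\le\log D+1$. With (B.1), this gives

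$$EG\ge-k\varepsilon-C,\qquad E|G|\le2\log D+k\varepsilon+C. \tag{B.3}$$

The constants in (B.1) and (B.3) do not depend on the segmentation.

Let $\varphi(z)=\lim_jF(z^j)/j$. By Lemma A.1 the limit exists, $|\varphi-F|\le C$, $\varphi(z^j)=j\varphi(z)$ and $\varphi(xy)=\varphi(yx)$.

For the rest of this appendix, suppose that $\varepsilon=0$. We shall prove that $X$ is i.i.d. Let $\mathcal C$ be the support of $q$. By (B.2), the $U_i$ are independent, so $G\le\log D$ on all finite sequences from $\mathcal C$. We claim that

$$\varphi(u_1\cdots u_r)=\sum_i\log q(u_i)=\sum_i\varphi(u_i)\qquad(u_i\in\mathcal C). \tag{B.4}$$

Repeating $(u_1,\dots,u_r)$ many times shows that the middle expression is at most the left one. If it were smaller, then for any $R$ some repetition would have $G\le-R$. A long independent sequence contains that repetition with probability tending to one, and then has $G\le-R+2\log D+C$. For large $R$ this contradicts $EG\ge-C$. The second equality in (B.4) follows from the case $r=1$.

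The set $\mathcal C$ is *uniquely decipherable*. Indeed, if $z$ had two factorizations, then $z^j$ would have $2^j$, each of probability $e^{\varphi(z^j)}\ge c\mu(z^j)$. This would give $c2^j\le D$ for all $j$.

The set $\mathcal C$ is also *complete*: every string occurs in some concatenation of its words. This holds because $\mu$ is ergodic with full support and dominates the law of $U_1U_2\cdots$.

### B.2. The source must be Markov

We use the flower automaton of $\mathcal C$ [2]. It has a central vertex and, for each $u\in\mathcal C$, a separate cycle through the centre whose edges spell $u$. Weight the edges so that this cycle has total weight $\varphi(u)$. Let $s$ be the number of vertices. By completeness, every string is spelled by a path. By (B.4) and cyclic invariance, a closed path spelling $z$ has weight $\varphi(z)$.

Consider two paths that spell the same string. If the pair of current vertices repeats, we can delete a closed subpath from each without changing the difference of their weights. So this difference belongs to a fixed finite set.

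A path spelling $z^s$ contains a closed path spelling $z^j$, for some $1\le j\le s$. Thus $\varphi(z)$ is the average weight of $j$ paths spelling $z$. It follows that the weight of a path, minus $\varphi$ of the string it spells, takes finitely many values. By splitting a path that spells $uv$, we see that the same is true of $\varphi(u)+\varphi(v)-\varphi(uv)$.

For $|u|,|v|\ge m$, Lemma A.1 gives

$$\varphi(u)+\varphi(v)-\varphi(uv)=J(u,u)+J(v,v)-J(u,v)-J(v,u)+O(\tau^m).$$

Let $u$ be the first $m$ letters of a future $y$, followed by the last $m$ letters of a past $x$. Form $v$ in the same way from $y'$ and $x'$. As $m\to\infty$, the right side tends to $\Delta(x,x';y,y')$. Hence $\Delta$ takes finitely many values on infinite arguments.

If $x$ and $x'$ share their last $m$ letters, then $|\Delta|\le C\tau^m$, so $\Delta=0$ for a sufficiently large fixed $m$. The densities $e^{J(x,\cdot)}$ and $e^{J(x',\cdot)}$ are then proportional, and therefore equal. So $X$ is Markov of order $m$.

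### B.3. An algebraic criterion for independence

This subsection uses only that $X$ is Markov of some order $m\ge1$ with positive transition probabilities. For $t\in\mathbb R$ and $\xi_1\in\mathbb R^{\mathcal X}$, let $T_t(\xi_1)$ be the matrix indexed by $\mathcal X^m$ with entry $\xi_1(a)\mu(a\mid s)^t$ from $s$ to the last $m$ letters of $sa$, and zeros elsewhere. For $\xi=(\xi_1,\dots,\xi_k)$, let $\Lambda_t(\xi)$ be the spectral radius of

$$T_t(\xi)=T_t(\xi_1)\cdots T_t(\xi_k).$$

Extend $\xi_i$ with period $k$. For positive $\xi$,

$$\Lambda_t(\xi)=\lim_{r\to\infty}\Big\{\sum_{|z|=rk}\mu(z)^t\prod_i\xi_i(z_i)\Big\}^{1/r}. \tag{B.5}$$

Let $R$ assign positive weights to a finite set of nonempty strings of greatest length $L$. Consider the recursion

$$y_n=\sum_uR(u)\,y_{n-|u|}\prod_{i=1}^{|u|}\xi_{n-|u|+i}(u_i).$$

Let $N_R(\xi)$ be the matrix that takes $(y_0,\dots,y_{1-L})$ to $(y_k,\dots,y_{k+1-L})$. It is a product of $k$ companion matrices. It is invertible if the coefficient of $y_{n-L}$ is nonzero for each $n$.

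**Lemma B.1.** *(a) Fix $k,t,R$. Suppose that $N_R(\xi)$ has spectral radius $\Lambda_t(\xi)$ for all positive $\xi$. Suppose also that, at some real $\xi^\circ$, the characteristic polynomials of $T_t$ and $N_R$ have a greatest common divisor of degree at most one. Then $\Lambda_t$ agrees on positive $\xi$ with a multilinear form in $\xi_1,\dots,\xi_k$.*

*(b) If $\Lambda_1$ is multilinear in this sense for every $k$, then $X$ is i.i.d.*

*Proof.* (a) Let $g$ be the monic greatest common divisor of the two characteristic polynomials over the field $\mathbb R(\xi)$. By Gauss's lemma, $g$ and its cofactors have polynomial coefficients. Specializing at $\xi^\circ$ gives $\deg g\le1$.

By the Perron–Frobenius theorem, $\Lambda_t(\xi)$ is a root of both polynomials. Bézout's identity makes it a root of $g$ on a dense set of positive $\xi$, and continuity extends this to all positive $\xi$. So $g$ has degree one and $\Lambda_t$ is a polynomial. It is homogeneous of degree one in each $\xi_i$, and hence multilinear.

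(b) Write $T=T_1$. By continuity, the multilinear form equals the spectral radius for nonnegative $\xi$ as well. If each $\xi_i$ is a coordinate vector, $T(\xi)^m$ has only one nonzero column. Then $T(\xi)$ has just one nonzero eigenvalue, so $\Lambda_1(\xi)=\operatorname{tr}T(\xi)$. Multilinearity extends this equality to all nonnegative $\xi$.

Applying it to the doubled sequence $(\xi,\xi)$ gives $\operatorname{tr}(T(\xi)^2)=(\operatorname{tr}T(\xi))^2$. Equivalently, the exterior square $\wedge^2T(\xi)$ has trace zero. As a polynomial identity, this holds for all real $\xi$.

The matrices $\wedge^2T(\xi)$, over all $k\ge1$ and all $\xi$, span an algebra on which the trace vanishes. All its elements are therefore nilpotent. A finite-dimensional algebra of nilpotent matrices is nilpotent. Consequently there is $k$ such that $T(\xi_1,\dots,\xi_k)$ always has rank at most one.

Let $\zeta$ and $\eta$ each consist of $n$ further vectors, and write $\omega=(\zeta,\xi,\eta)$. Consider the polynomial

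$$f(\zeta,\xi,\eta)=E\prod_{i=1}^{2n+k}\omega_i(X_i)=\sum_{s}\mu(s)\big[T(\zeta)T(\xi)T(\eta)\mathbf 1\big]_s.$$

The rank bound gives

$$f(\zeta,\xi,\eta)f(\mathbf1,\xi,\mathbf1)=f(\zeta,\xi,\mathbf1)f(\mathbf1,\xi,\eta).$$

By unique factorization, $f=f_1f_2$, with $f_1$ free of $\eta$ and $f_2$ free of $\zeta$. Since $f$ is multilinear, each vector $\omega_i$ occurs in exactly one factor. Thus the $2n+k$ letters split into two independent groups, one containing the first $n$ letters and the other the last $n$.

The last member of the first group is then independent of the $n$ letters that follow it. By stationarity, $X_0$ is independent of $(X_1,\dots,X_n)$ for every $n$. So $X$ is i.i.d. ∎

### B.4. Completion of the proof

Fix $k$, and let $R_t(u)=e^{t\varphi(u)}$ on $\mathcal C$. For large $r$, the entries of $N_{R_t}(\xi)^r$ are sums over sequences of code words laid end to end. The first word covers position $1$, and the last ends in $(rk-L,rk]$.

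Call such a sequence compatible with a string $z$ on $[1,rk]$ if the two agree where they overlap. By (B.4), its weight is then within a factor independent of $r$ of $\mu(z)^t\prod_i\xi_i(z_i)$. By completeness, every $z$ has a compatible sequence. By unique decipherability, it has boundedly many. Each sequence is compatible with between $1$ and $d^L$ strings. So (B.5) shows that $N_{R_t}(\xi)$ has spectral radius $\Lambda_t(\xi)$, for every real $t$ and positive $\xi$.

At $t=0$ and $\xi^\circ=\mathbf1$, the matrix $T_0(\xi^\circ)$ has eigenvalues $d^k,0,\dots,0$, while $N_{R_0}(\xi^\circ)$ is invertible. By continuity of eigenvalues, Lemma B.1(a) applies for all small $|t|$.

For positive $\xi$, the matrix $T_t(\xi)$ is primitive, so $\Lambda_t(\xi)$ is real analytic in $(t,\xi)$. Its second derivatives within each $\xi_i$ vanish for small $|t|$, and hence for all $t$. With homogeneity, this shows that $\Lambda_1$ is multilinear. Since $k$ was arbitrary, Lemma B.1(b) shows that $X$ is i.i.d., contrary to (A2). ∎

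## Appendix C: Proof of Theorem 2.4(ii)

Assume (A1)–(A3), so that $w\ge2$. We first show that dependence across a cut is rarely small. The argument is in the spirit of Guivarc'h's regularity theorem for random matrix products [8], but is self-contained.

**Lemma C.1.** *There is $\alpha>0$ such that, for independent pasts $x,x'$ and futures $y,y'$ drawn from $\mu$,*

$$\Pr(|\Delta(x,x';y,y')|\le\delta)\le C\delta^\alpha\qquad(\delta>0).$$

*Proof. Step 1: $X$ is not Markov of any order.* Otherwise, apply Lemma B.1 with $t=1$ and $R=P$. The spectral radii agree by (B.5), because $Z$ and $\mu$ are comparable. Let each $\xi_i^\circ$ be a coordinate vector. Then $T_1(\xi^\circ)$ has just one nonzero eigenvalue, and $N_P(\xi^\circ)$ is invertible by (A3). So $X$ would be i.i.d.

*Step 2: constant rank.* For $|z|\ge w-1$, let $\Phi_z$ be the matrix $(\mu(xzy))_{x,y}$ indexed by finite strings. We claim that all $\Phi_z$ have the same finite rank.

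Let $s$ denote a string of length $w-1$, and let $s_{(j)}$ be its last $j$ letters. For $0\le j<w$, define:

* $\mathbf a(xs)_j$, the value of $\mu^\bullet$ at $xs$ with its last $j$ letters deleted;
* $\mathbf b(s,y)_j$, the probability that a sequence started at a boundary begins with $s_{(j)}y$ and has first word longer than $j$.

Conditioning on the last boundary at or before the end of $xs$ gives $\mu(xsy)=\langle\mathbf a(xs),\mathbf b(s,y)\rangle$. If $e$ is a letter and $s'$ consists of the last $w-1$ letters of $se$, then

$$\mathbf a(xse)=N\mathbf a(xs),\qquad \mathbf b(s,ey)=N^{\mathsf T}\mathbf b(s',y).$$

Here $N$ is the companion matrix with first row $(P(s_{(j)}e))_{0\le j<w}$. It is invertible by (A3).

Let $E_s$ be the span of the vectors $\mathbf a(xs)$, and $E'_s$ the span of the vectors $\mathbf b(s,y)$. Then $NE_s\subseteq E_{s'}$ and $N^{\mathsf T}E'_{s'}\subseteq E'_s$. Any $s$ can be reached from any other by such steps, so comparison of dimensions makes these inclusions equalities. Therefore $\Phi_z$ has the same rank as $\Phi_s$, whether $s$ is the prefix or the suffix of $z$. This proves the claim. Rank one would make $X$ Markov, so the common rank is at least two.

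*Step 3: one variable.* Let $\mathcal U$ be the span of the functions $x\mapsto\mu(y\mid x)$ on pasts, for finite $y$. By Step 2, it is a finite-dimensional space of continuous functions. We give it the supremum norm.

For $f\in\mathcal U$, put $f_z(x)=\mu(z\mid x)f(xz)$. This operation takes $\mu(y\mid\cdot)$ to $\mu(zy\mid\cdot)$, and $(f_z)_e=f_{ez}$.

The rows of $\Phi_{es}$ are among those of $\Phi_s$, and the ranks agree. So $g\mapsto g_e$ is injective on the span of the functions $\mu(sy\mid\cdot)$. If $z$ begins with $s$, then $f_z$ lies in this span. Hence

$$\|f_{ez}\|\ge c\|f_z\|\qquad(|z|\ge w-1).$$

The unit ball of $\mathcal U$ is equicontinuous. So there is $m_0$ such that each $g\in\mathcal U$ satisfies $|g|\ge\|g\|/2$ on all pasts ending with some string $v(g)$ of length $m_0$.

Let $[s]$ be the set of pasts ending with $s$. Reveal a random past $x\in[s]$ backwards, $m_0$ letters at a time. When its suffix $z$ is known, the next block equals $v(f_z)$ with conditional probability at least $c$, by Lemma A.1. In that event, $|f(x)|\ge\|f_z\|/2$. Success within $j$ blocks therefore gives $|f(x)|\ge c^{jm_0+1}\sup_{[s]}|f|$, and failure has probability at most $(1-c)^j$. Thus, for some $\alpha'>0$ and all $f\in\mathcal U$,

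$$\Pr\Big(|f(x)|<\delta\sup_{[s]}|f|\ \Big|\ x\in[s]\Big)\le C\delta^{\alpha'}. \tag{C.1}$$

By reversal, the same holds for the corresponding space of functions of futures.

*Step 4: four variables.* Put

$$\Psi=e^{J(x,y)+J(x',y')}-e^{J(x,y')+J(x',y)},$$

so that $|\Psi|\le C|\Delta|$. The function $e^{J(\cdot,y)}$ is a uniform limit of elements of $\mathcal U$, and so lies in $\mathcal U$. Hence (C.1), or its reversal, applies to $\Psi$ in each variable separately.

Fix the $w-1$ letters nearest the cut in each of the four variables. The function $\Psi$ cannot vanish on the whole resulting set. If it did, $e^{J(x,y)}$ would be a product on pasts ending with some $s$ and futures beginning with some $s'$. Integrating over cylinders would then show that $\Phi_{ss'}$ has rank one.

Each of these finitely many sets therefore contains a point with $|\Psi|\ge c$. Replace its coordinates by the random ones, one at a time, and apply (C.1) at each replacement. This gives $\Pr(|\Psi|<c\delta^4)\le C\delta^{\alpha'}$, which proves the lemma. ∎

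We use the Kolmogorov–Rogozin inequality [13, Chapter III] in the following form. Suppose each of $r$ independent variables gives probability at most $7/8$ to every interval of length $\delta$. Then their sum gives probability at most $C/\sqrt r$ to every such interval, with $C$ absolute.

Put

$$\delta=D^{-C_1},\qquad r=\lceil D^{C_2}\rceil,\qquad m=\lceil C_3\log D\rceil,\qquad k=(3r+1)m,$$

where $C_1,C_2,C_3$ are chosen large, in that order. Suppose that $k\varepsilon\le1/128$. By (B.2) and Pinsker's inequality, $\nu_k$ and $q^{\otimes k}$ are within $1/16$ in total variation. By (B.3) and Markov's inequality,

$$q^{\otimes k}(|G|\le C\log D)\ge1/2. \tag{C.2}$$

Under $q^{\otimes k}$, divide the words into independent blocks $Y_0,\dots,Y_{3r}$ of $m$ words each. Each block spells at least $m$ letters, so

$$G=\sum_iG(Y_i)-\sum_iJ(Y_i,Y_{i+1})+O(r\tau^m).$$

The error is at most one when $C_3$ is large. Condition on $Y_0,Y_3,\dots,Y_{3r}$. The main term becomes a constant plus $r$ independent variables of the form

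$$G_i=f_i(Y_{3i-2})+g_i(Y_{3i-1})-J(Y_{3i-2},Y_{3i-1}).$$

Suppose that some $G_i$ lies in an interval of length $\delta$ with probability above $7/8$. Take two independent copies of each of its two arguments. With probability at least $1/2$, all four values of $G_i$ lie in the interval, and then the four blocks satisfy $|\Delta|\le2\delta$.

If the four blocks are instead drawn independently from $\nu_m$, the event $|\Delta|\le2\delta$ still has probability at least $1/4$. Under $\nu_m$, the first $m$ letters of a block have law at most $D\mu$, and so do the last $m$. Lemmas A.1 and C.1 now give

$$1/4\le CD^4(2\delta+C\tau^m)^\alpha.$$

This is false for our choice of constants.

The Kolmogorov–Rogozin inequality therefore applies. It bounds the probability in (C.2) by $C\log D/(\delta\sqrt r)$, which is less than $1/2$. This contradiction shows that $\varepsilon>1/(128k)\ge D^{-C}$. ∎

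## Appendix D: Proof of Theorem 2.1

Taking $W=\lceil n^{1/4}\rceil$ in (A.2) gives $\mathcal L_n(K)/n\to H_K$. This uses only (A1). By (A.4), $H_K\to h$. It remains to prove that $H_{K+1}<H_K$.

*The value $H_K$ is attained.* By Lemma A.3(a,b), there are labelled segmentations with at most $K$ motifs, with $D_j=2\ell_j$ and $\Gamma_j\to H_K$. Pass to a subsequence along which each width is constant or tends to infinity. We may also assume that the fraction of letters covered by the diverging motifs tends to a limit $\lambda$.

A motif that covers a fraction $\lambda_k=\pi_kw_k/\ell_j$ contributes, by Lemma A.3(c), at least

$$\lambda_kH_0-C\lambda_k\sqrt{\log(4w_k/\lambda_k)/w_k}$$

to the cost. The error tends to zero as $w_k\to\infty$, uniformly in $\lambda_k$. If $\lambda=1$, then $H_K=H_0$, which is attained by the segmentation into letters.

If $\lambda<1$, the $\ell_j$ are bounded, and the probabilities of the diverging labels tend to zero. A further subsequence converges weakly to a labelled segmentation on the remaining labels, with mean length $(1-\lambda)\lim\ell_j$. Its cost $\Gamma$ satisfies

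$$H_K\ge(1-\lambda)\Gamma+\lambda H_0.$$

Since $H_0\ge H_K$ and $\Gamma\ge H_K$, we conclude that $\Gamma=H_K$. In either case, Theorem 2.4(i) gives $H_K>h$.

*One more motif helps.* Take a labelled segmentation of cost $H_K$ and a dictionary $Q$ that achieves this cost. Let $Y=U_1\cdots U_k$, and let $M_k$ be minus the log $Q$-weight of these $k$ labelled words. Then $EM_k=k\ell H_K$.

The string $Y$ has $O(k)$ possible lengths, so Gibbs' inequality and (B.1) give $H(Y)\le kh\ell+O(\log k)$. Hence, for large $k$, we have $EM_k-H(Y)>2+\log k$. Some string $z$, with $p=\Pr(Y=z)>0$, must therefore satisfy

$$E(M_k\mid Y=z)+\log p>2+\log k.$$

Add $z$ as an exact motif with usage probability $p/k$, and multiply the old usage probabilities by $1-p/k$. Call the result $Q'$. Since $-k\log(1-p/k)\le2p$,

$$EV_{Q'}(Y)\le E(M_k;Y\ne z)+2p+p\log(k/p)<k\ell H_K.$$

Consecutive groups of $k$ words form a segmentation of mean length $k\ell$. Lemma A.3(b) gives $H_{K+1}<H_K$.

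Thus, for every $K$, eventually $\mathcal L_n(K+1)<\mathcal L_n(K)$. Hence $\hat K_n\to\infty$. ∎

## Appendix E: Proof of Theorem 2.2

*Bounds on $H_K$.* The upper bound follows from (A.4). For the lower bound, consider a labelled segmentation with at most $K$ motifs and $D=2\ell$. Lemma A.3(c) and the Cauchy–Schwarz inequality give

$$\Gamma\ge H_0-C\sqrt{\log\{4\ell(K+d)\}/\ell}.$$

So either $\Gamma\ge(H_0+h)/2$ or $\ell\le C\log(K+2)$. In the second case, Theorem 2.4(ii) gives $\Gamma-h\ge(2\ell)^{-C}/\ell$. By Lemma A.3(a), there is $a>0$ with

$$H_K-h\ge c\{\log(K+2)\}^{-a}\qquad(K\ge0). \tag{E.1}$$

*Upper bound on $\hat K_n$.* A label sequence that uses $K$ motifs has at least $K!$ distinct rearrangements, all with the same integrated probability. Therefore

$$\log\hat K_n!\le\mathcal L_n(\hat K_n)\le\mathcal L_n(0)\le Cn,$$

and $\hat K_n\le Cn/\log n$.

*Lower bound for all large $n$.* Put $u_n=\mathcal L_n(\hat K_n)/n-h$. Use (A.2) with $W=\lceil n^{1/8}\rceil$, and (A.4) with $b=\lfloor\log n/(2\log d)\rfloor$. This gives

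$$u_n\le C/\log n. \tag{E.2}$$

If $\hat K_n\le\sqrt n$, then (A.2) and (E.1) also give

$$u_n\ge c\{\log(\hat K_n+2)\}^{-a}-Cn^{-1/16}(\log n)^{3/2}.$$

Hence $\hat K_n\ge\exp\{(\log n)^c\}$ eventually, for some $c\in(0,1)$.

*Lower bound infinitely often.* We telescope over dyadic lengths, as is done in the study of vocabulary growth for grammar-based codes (Dębowski [6]). Let $b=a+3$, and suppose that $\hat K_n+1\le n/(\log n)^{8b}$ for all large $n$.

Take $W=\lceil j^{2b}\rceil$. For $n\in\{2^j,2^{j+1}\}$ and $K\in\{\hat K_{2^j},\hat K_{2^{j+1}}\}$, the right side of (A.2) is $O(j^{3/2-b})$. Since $\hat K_{2^j}$ minimizes $\mathcal L_{2^j}$,

$$u_{2^j}\le2^{-j}\mathcal L_{2^j}(\hat K_{2^{j+1}})-h\le u_{2^{j+1}}+Cj^{3/2-b}.$$

Summing and using (E.2) gives $u_{2^j}\le Cj^{-a-1/2}$. But (A.2) and (E.1) give $u_{2^j}\ge cj^{-a}-Cj^{-a-3/2}$. These bounds are incompatible for large $j$. ∎

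## Appendix F: Proofs of the remaining statements

*Proof of Proposition 2.3.* For $\xi\in\mathbb R^{\mathcal X}$, put $\bar P(\xi)=\sum_uP(u)\prod_i\xi(u_i)$. For positive $\xi$,

$$\sum_xZ(x)\prod_i\xi(x_i)=\sum_{r\ge0}\bar P(\xi)^r.$$

If $X$ is i.i.d., Lemma A.1 shows that this series converges exactly when $\langle\mu_1,\xi\rangle<1$. So $\bar P=1$ on the positive part of the hyperplane $\langle\mu_1,\xi\rangle=1$, and hence on all of it. The degree-$w$ part of $\bar P$ therefore vanishes on $\langle\mu_1,\xi\rangle=0$.

With a unique widest motif, this part is $\rho_k\prod_j\langle\theta_{kj},\xi\rangle$, so some column equals $\mu_1$. In a general model, $\mu_1$ is a rational function of the parameters, and the vanishing is an algebraic condition on them. It fails when all widest motifs are the same exact word, so it holds only on a null set. Conditions (A1) and (A3) hold at all interior parameter values. ∎

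*Proof of Corollary 3.1.* (i) For large $W$, we have $H_{K+1,W}<H_K\le H_{K,W}$. Apply the last sentence of Lemma A.2.

(ii) Let $\eta=H_1-H_2>0$ for the first dictionary. The hypothesis forces

$$\liminf_n\{b_n(2)-b_n(1)\}/n\ge\eta.$$

For any dictionary with $H_0-h<\eta$, the value $K=1$ therefore eventually scores strictly higher than $K=2$.

Let $\lambda$ be the fraction of letters in true motif sites, and let $\theta_0$ be the normalized vector of letter usage probabilities. Conditioning on the true labels gives $h\ge(1-\lambda)H(\theta_0)$, while $\|\mu_1-\theta_0\|_{\rm TV}\le\lambda$. So $H_0-h\to0$ uniformly as $\lambda\to0$. ∎

*Proof of Proposition 3.2.* (i) Let $\mathbb P_{\mathcal M}$ be the prior predictive law of an infinite sequence started at a boundary. Then $p(S_n,A\mid\mathcal M)\le\mathbb P_{\mathcal M}(S_n)$, with equality for $\mathcal M_0$. By Proposition 2.3, limiting string frequencies separate $\sum_{\mathcal M\ne\mathcal M_0}\pi(\mathcal M)\mathbb P_{\mathcal M}$ from $\mathbb P_{\mathcal M_0}$. Their likelihood ratio therefore tends to zero $\mathbb P_{\mathcal M_0}$-almost surely. Fubini's theorem gives the claim.

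(ii) The ratio $\sum_{\mathcal M}\pi(\mathcal M)p(S_n\mid\mathcal M)/\mu(S_n)$ has mean at most one, so it is eventually at most $n^2$. The prior mass bound in the proof of Lemma A.2 gives

$$p(S_n\mid\mathcal M^*)\ge n^{-C}Z(S_n)\ge cn^{-C}\mu(S_n).$$

Both assertions follow, because $-n^{-1}\log\mu(S_n)\to h$ and $-n^{-1}\log p(S_n\mid\mathcal M_0)\to H_0$. ∎

## References

[1] Baudry, J.-P. (2015). Estimation and model selection for model-based clustering with the conditional classification likelihood. *Electron. J. Stat.* **9** 1041–1077.

[2] Berstel, J., Perrin, D. and Reutenauer, C. (2009). *Codes and Automata*. Cambridge University Press.

[3] Biernacki, C., Celeux, G. and Govaert, G. (2000). Assessing a mixture model for clustering with the integrated completed likelihood. *IEEE Trans. Pattern Anal. Mach. Intell.* **22** 719–725.

[4] Brent, M. R. (1999). An efficient, probabilistically sound algorithm for segmentation and word discovery. *Machine Learning* **34** 71–105.

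[5] Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* **65** 273–281.

[6] Dębowski, Ł. (2022). Local grammar-based coding revisited. arXiv:2209.13636.

[7] Goldwater, S., Griffiths, T. L. and Johnson, M. (2009). A Bayesian framework for word segmentation: Exploring the effects of context. *Cognition* **112** 21–54.

[8] Guivarc'h, Y. (1990). Produits de matrices aléatoires et applications aux propriétés géométriques des sous-groupes du groupe linéaire. *Ergodic Theory Dynam. Systems* **10** 483–512.

[9] Gupta, M. (2008). Model selection and sensitivity analysis for sequence pattern models. *IMS Collections* **1** 390–407.

[10] Gupta, M. and Liu, J. S. (2003). Discovery of conserved sequence patterns using a stochastic dictionary model. *J. Amer. Statist. Assoc.* **98** 55–66.

[11] Lember, J. and Koloydenko, A. (2008). The adjusted Viterbi training for hidden Markov models. *Bernoulli* **14** 180–206.

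[12] Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* **20**, no. 79. Numbering as in arXiv:1212.2015.

[13] Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

[14] Rajaraman, N., Jiao, J. and Ramchandran, K. (2024). Toward a theory of tokenization in LLMs. arXiv:2404.08335.
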